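\documentclass[runningheads]{llncs}
\usepackage{times,microtype,mathtools,amsfonts,amssymb,enumitem,etoolbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\AtEndEnvironment{proof}{\phantom{}\qed}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{\arg\min}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Optimal Zeroth-Order Optimisation of Nonconvex Composite Objectives with Inexact Function Values}
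\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Zeroth-Order Optimisation with Inexact Function Values}
\institute{}
\maketitle

\begin{abstract}
We determine how the accuracy of function values governs the cost of zeroth-order optimisation of nonconvex composite objectives in high dimension. The black-box part of the objective is Lipschitz and weakly convex. It may be nonsmooth, and its subgradients need not be sparse. Every value carries random noise of standard deviation $\sigma$ and a systematic error of size at most $\delta$. For $\delta\lesssim\epsilon^4$ and polynomially large dimension $d$, we prove that the minimax number of evaluations for finding an $\epsilon$-stationary point in the $\ell_1$ geometry is
\[
\epsilon^{-4}+d\sigma^2\epsilon^{-8}+d\delta^2\epsilon^{-10},
\]
up to a factor $\ln d$ on either side. No polynomial bound exists for $\delta\gg\epsilon^4$. The upper bound is attained by a two-point exponentiated mirror descent method, which smooths along coordinates drawn from its own weights and uses one-sided slopes in place of gradients. The lower bound holds for all randomised algorithms. It rests on a construction that forces an algorithm to solve many convex problems in succession, each of dimension proportional to $d$.
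\end{abstract}

\section{Introduction}
\label{sec1}
This paper is concerned with the composite problem
\begin{equation}
\label{eq:prob}
\min_{x\in\cK}\{F(x)\coloneqq f(x)+h(x)\},\qquad f(x)=\E_\xi[f(x;\xi)].
\end{equation}
The closed convex set $\cK\subseteq\R^d$ and the continuous convex function $h$ are known, while $f$ is nonconvex and can only be evaluated. Shao and Albayrak \cite{shao} showed that, for smooth $f$ and $\cK$ inside an $\ell_1$ ball, $\mathcal{O}(\epsilon^{-4}\ln d)$ evaluations suffice to reach $\epsilon$-stationarity in the $\ell_1$ geometry. Their method combines Rademacher perturbations with an entropy-like mirror map, and it does not assume sparse gradients.

That guarantee is stated for exact values. The method moves each coordinate by less than $1/d$ and divides the change in value by this amount, so any error in the values is amplified by a power of $d$. Black boxes, however, round their outputs, stop inner solvers early and add noise. It is therefore unclear whether the dimension has been removed from the problem or has only moved from the number of evaluations to their accuracy. Nonsmoothness makes the question harder, and it is already present in the explanation losses of \cite{shao}, which are maxima of several functions. Randomised smoothing handles kinks by perturbing all coordinates slightly, whereas robustness to errors calls for perturbing few coordinates by a large amount.

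Our main contribution is the minimax complexity of \eqref{eq:prob} as a joint function of dimension, target accuracy and accuracy of the values. Let $f(\cdot;\xi)$ be $G$-Lipschitz and $\rho$-weakly convex, and let $\Delta$ bound the initial gap. Suppose that each value has centred noise of standard deviation at most $\sigma$ and an arbitrary further error of size at most $\delta$. Put
\begin{equation}
\label{eq:Q}
Q=\frac{\rho\Delta G^2}{\epsilon^4}\Big(1+\frac{d\rho^2\sigma^2}{\epsilon^4}+\frac{d\rho^2G^2\delta^2}{\epsilon^6}\Big).
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax number $N^*$ of evaluations satisfies
\[
cQ/\ln d\;\leq\;N^*\;\leq\;CQ\ln d
\]
whenever $C\epsilon^2\leq\rho\Delta\leq G^2$, $\delta\leq c\epsilon^4/(\rho G^2)$ and $d$ exceeds a polynomial in the other parameters. Here and below, $c$ and $C$ are positive absolute constants. The result has three consequences.
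\begin{enumerate}
\item With exact values, the rate of \cite{shao} extends to nonsmooth objectives and unbounded decision sets, under a stronger notion of stationarity. For this class it is optimal up to logarithms, even when $f$ is deterministic.
\item Up to logarithms, that rate survives if and only if $\sigma\lesssim\epsilon^2/(\rho\sqrt d)$ and $\delta\lesssim\epsilon^3/(\rho G\sqrt d)$. Beyond these levels, doubling the errors quadruples the cost. For fixed $\epsilon$, errors of order $d^{-a}$ with $0<a<\frac12$ cost $d^{1-2a+o(1)}$ evaluations.
\item A systematic error $\delta$ costs as much as random noise of standard deviation $G\delta/\epsilon$.
\end{enumerate}
The restriction on $\delta$ is needed for a polynomial bound, since at least $d^{\,c\delta\rho G^2/\epsilon^4}$ evaluations are required for larger errors (proposition~\ref{prop:large}).

Section~\ref{sec2} discusses earlier work. Section~\ref{sec3} develops the algorithm and proves the upper bound, and section~\ref{sec4} proves the lower bounds. Section~\ref{sec5} lists what remains open. Auxiliary proofs are collected in the appendix.

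\section{Related Work}
\label{sec2}
Weak dependence on the dimension was obtained under sparsity of the gradients in \cite{wang,bala,qiu}. Without sparsity, it was obtained for nonsmooth convex problems on $\ell_1$ balls in \cite{shamir}, with a matching lower bound for exact values in \cite{dorn}. The smooth nonconvex case is treated in \cite{shao}, and variance reduction improves that bound to $\tilde{\mathcal{O}}(\epsilon^{-3}\ln^2d)$ \cite{shao2}.

For convex problems with random noise, randomised smoothing gives an error of order $N^{-1/4}$ after $N$ evaluations \cite{flaxman,akhavan}. Highly smooth convex objectives, also on $\ell_1$ balls, are studied in \cite{loginov}. Work on systematic errors has mainly sought the largest tolerable level for convex problems \cite{singer,belloni,risteski,pasechnyuk}. The two-point methods in this line tolerate errors of order $\varepsilon^2/(GD\sqrt d)$, where $\varepsilon$ is the target gap and $D$ is the radius \cite{kornilov}. At the scale of our subproblems, this is precisely the level at which the last term of \eqref{eq:Q} overtakes the first. The first two terms of our upper bound are thus what known smoothing techniques would suggest. To our knowledge, the third term and the matching nonconvex lower bounds for all three terms are new.

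Lower bounds for stationarity are known for first-order oracles \cite{carmon,arjevani}, including weakly convex objectives with $\rho\Delta\leq G^2$ \cite{lipan}. Joint bounds in dimension and accuracy for zeroth-order oracles are studied in \cite{zhang,xia}. These results use Euclidean criteria and do not transfer to the weaker $\ell_1$ criterion.

We use several known tools. The outer loop is an inexact proximal point method \cite{davis}. The inner loop is the exponentiated gradient method with signed weights \cite{kivinen} in composite form \cite{comid}. Sampling coordinates from the weights is Maurey's empirical method \cite{pisier}, sparse perturbations appear in \cite{ohta}, and lemma~\ref{lem:poincare} is a convex Poincar\'e inequality of the kind proved in \cite{bobkov}. In the lower bounds, the argument for adaptive Gaussian measurements follows \cite{arias}, the hiding of a descent direction below the error level follows \cite{singer,risteski}, and the stagewise disclosure of an instance follows \cite{carmon}. The main new ingredients are lemma~\ref{lem:smooth}, the two convex families of section~\ref{sec:convex} and their composition in proposition~\ref{prop:chain}.

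\section{Algorithms and Analysis}
\label{sec3}
We first reduce \eqref{eq:prob} to convex problems on small $\ell_1$ balls. We then construct the estimator that drives mirror descent on these problems, and finally combine the two.

\subsection{Composite Mirror Descent on Local Models}
\label{sec:md}
\begin{assumption}
\label{asp:f}
For every $\xi$, the function $f(\cdot;\xi):\R^d\to\R$ is $G$-Lipschitz with respect to $\norm{\cdot}_2$ and $\rho$-weakly convex, i.e. $f(\cdot;\xi)+\frac\rho2\norm{\cdot}_2^2$ is convex.
\end{assumption}
Weak convexity holds for functions with $\rho$-Lipschitz gradients and for their maxima. It therefore covers the explanation losses of \cite{shao} when the classifier is smooth.
\begin{assumption}
\label{asp:gap}
A point $x_1\in\cK$ with $F(x_1)-\inf_\cK F\leq\Delta$ is given.
\end{assumption}
\begin{assumption}
\label{asp:oracle}
An evaluation at $x\in\R^d$ with sample $\xi$ returns $f(x;\xi)+e+\zeta$. The error $e$ may depend on all that has happened so far, subject to $\abs e\leq\delta$. Given the past, including the random choices of the algorithm, $\zeta$ has mean zero and variance at most $\sigma^2$.
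\end{assumption}
Samples may be reused, and our algorithm uses each one twice. We measure stationarity at $x\in\cK$ by
\begin{equation}
\label{eq:S}
\cS(x)=\Big(\rho\,\sup_{y\in\cK}\big\{F(x)-F(y)-\rho\norm{y-x}_1^2\big\}\Big)^{1/2}.
\end{equation}
If $f$ has $\rho$-Lipschitz gradients, $h=0$ and $\cK=\R^d$, then $\cS(x)$ lies between $\norm{\nabla f(x)}_\infty/\sqrt6$ and $\norm{\nabla f(x)}_\infty/\sqrt2$. We define $N^*$ as the least $N$ for which some randomised algorithm with at most $N$ evaluations returns $\hat x\in\cK$ with $\E[\cS(\hat x)]\leq\epsilon$ on every instance satisfying assumptions~\ref{asp:f}--\ref{asp:oracle}. The algorithm knows $\cK$, $h$ and all parameters.

For a centre $x_0\in\cK$ and a radius $D>0$, define the convex model and its gap by
\[
\varphi(y;\xi)=f(y;\xi)+\tfrac\rho2\norm{y-x_0}_2^2,\qquad
\Gamma(x_0)=F(x_0)-\min_{y\in\cK,\ \norm{y-x_0}_1\leq D}(\varphi+h)(y),
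\]
where $\varphi=\E_\xi[\varphi(\cdot;\xi)]$. The next lemma, proved in the appendix, shows that $\Gamma$ controls $\cS$, and that $\cS$ controls the gradient map used in \cite{shao}.
\begin{lemma}
\label{lem:measure}
Under assumption~\ref{asp:f}, the following hold for all $x\in\cK$.
\begin{enumerate}[label=\alph*)]
\item $\cS(x)\leq\Gamma(x)/D+\rho D/4$.
\item Suppose $\nabla f$ is $\rho$-Lipschitz. Let $\mathcal B$ be the Bregman divergence of a differentiable function that is $1$-strongly convex on $\cK$ with respect to $\norm\cdot_1$. If $x^+$ minimises $\inner{\nabla f(x)}{y}+h(y)+2\rho\mathcal B(y,x)$ over $y\in\cK$, then $\norm{2\rho(x-x^+)}_1\leq\sqrt8\,\cS(x)$.
\end{enumerate}
\end{lemma}

Let $\cA=\{\pm e_1,\ldots,\pm e_d\}$ and let $\cW$ be the set of probability vectors on $\cA$. The map $x(w)=x_0+D\sum_aw_aa$ sends $\cW$ onto the $\ell_1$ ball of radius $D$ around $x_0$. Put $H(w)=h(x(w))/D$ if $x(w)\in\cK$, and $H(w)=\infty$ otherwise. Given $\eta>0$ and $g\in\R^\cA$, let $[g]$ denote $g$ with every entry clipped to $[-1/\eta,1/\eta]$. Starting from the uniform vector $w^0$ and $g^0=0$, we update
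\begin{equation}
\label{eq:update}
w^{t+1}=\argmin_{w\in\cW}\ \eta\inner{[g^t]}{w}+\eta H(w)+\KL{w}{w^t}.
\end{equation}
The following regret bound is standard. A proof is included in the appendix.
\begin{proposition}
\label{prop:md}
For any $g^1,\ldots,g^I\in\R^\cA$ and any $w^*\in\cW$ with $H(w^*)<\infty$,
\[
\sum_{t=1}^I\big(\inner{[g^t]}{w^t-w^*}+H(w^t)-H(w^*)\big)\leq\frac{\ln(2d)}{\eta}+\eta\sum_{t=1}^I\sum_{a\in\cA}w^t_a(g^t_a)^2 .
\]
\end{proposition}

\subsection{Two Points Estimation of One-Sided Slopes}
\label{sec:2p}
A finite difference of length $\nu$ has a bias of order $\delta/\nu$, so $\nu$ cannot shrink with $d$. Only a small fraction of the coordinates can then be perturbed, and such a perturbation does not smooth $\varphi$. Finite differences at a kink need not be close to any subgradient. However, a backward difference always lies below the corresponding entry of a subgradient. This has the right sign for the unknown comparator $w^*$. The error then matters only on average under the current weights $w$, which are known and can be used to direct the smoothing.

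Fix $w\in\cW$, $\nu>0$, an integer $k\geq1$ and $0<p\leq\frac14$. Define
\begin{equation}
\label{eq:perturb}
v=\nu\sum_{j=1}^{k-1}s_ja_j,\qquad u=\nu\sum_{a\in\cA}U_aa,\qquad y=x(w)+v+u.
\end{equation}
All variables in the sums are independent. The $s_j$ are Rademacher signs, the $a_j\in\cA$ have law $w$, and the $U_a$ are geometric, with $\Pr(U_a=j)=(1-p)p^j$ for $j\geq0$. Both $u$ and $v$ are centred and $\Var U_a\leq2p$. Hence
\[
\E\norm{u+v}_2^2\leq R^2,\qquad R\coloneqq\nu\sqrt{k+4dp},
\]
and the same is true if $v$ has $k$ terms. In this subsection we assume
\begin{equation}
\label{eq:standing}
R\leq D,\qquad 3\rho D\leq G,\qquad 2\delta\leq G\nu .
\end{equation}
We write $\nabla\varphi$ for a measurable choice of subgradients. Subgradients of $\varphi$ and of $\varphi(\cdot;\xi)$ at a point $z$ have Euclidean norm at most $G+\rho\norm{z-x_0}_2$. By \eqref{eq:standing},
\begin{equation}
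\label{eq:moment}
\E\big[(G+\rho\norm{y-x_0}_2+\rho\nu)^2\big]\leq4G^2,
\end{equation}
which bounds the second moment of any subgradient within distance $\nu$ of $y$. The expected backward slopes are
\[
\ell_a=\E[\varphi(y)-\varphi(y-\nu a)]/\nu,\qquad a\in\cA .
\]
\begin{lemma}
\label{lem:smooth}
For every $w^*\in\cW$,
\[
\varphi(x(w))-\varphi(x(w^*))\leq D\inner{\ell}{w-w^*}+2GR+\frac{4GD}{\sqrt k}.
\]
\end{lemma}
\begin{proof}
Let $\bar g=\E[\nabla\varphi(y)]$. Jensen's inequality, convexity and \eqref{eq:moment} give
\[
\varphi(x(w))-\varphi(x(w^*))\leq\E\inner{\nabla\varphi(y)}{y-x(w^*)}\leq\inner{\bar g}{x(w)-x(w^*)}+2GR .
\]
Convexity also gives $\ell_a\leq\inner{\bar g}{a}\leq-\ell_{-a}$. We use the upper bound for $w$ and the lower bound for $w^*$ to get
\[
\inner{\bar g}{x(w)-x(w^*)}\leq D\inner{\ell}{w-w^*}-D\sum_aw_a(\ell_a+\ell_{-a}).
\]
Draw one more independent pair $(s_k,a_k)$ and set $y'=y+\nu s_ka_k$. The point $y'$ is a symmetric function of the $k$ pairs, and so
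\[
\begin{split}
-\frac12\sum_aw_a(\ell_a+\ell_{-a})&=\frac{\E[\varphi(y')-\varphi(y)]}{\nu}\leq\E\inner{\nabla\varphi(y')}{s_ka_k}\\
&=\frac1k\E\Big\langle\nabla\varphi(y'),\sum_{j=1}^ks_ja_j\Big\rangle\leq\frac{2G}{\sqrt k}.
\end{split}
\]
The last step uses the Cauchy--Schwarz inequality, \eqref{eq:moment} and $\E\norm{\sum_js_ja_j}_2^2=k$.
\end{proof}

All $2d$ slopes can be estimated from two values. Let $u'$ be an independent copy of $u$ and let $\xi$ be a fresh sample. Write $\tilde\varphi$ for the returned value plus the known quadratic term, and define
\begin{equation}
\label{eq:est}
Z=\frac{\tilde\varphi(x(w)+v+u;\xi)-\tilde\varphi(x(w)+v+u';\xi)}{\nu},\qquad
g_a=Z\Big(1-\frac{\one\{U_{-a}\geq1\}}{p}\Big).
\end{equation}
The variance of $Z$ is controlled by the next lemma, which is proved in the appendix.
\begin{lemma}
\label{lem:poincare}
Every convex $\psi:\R^d\to\R$ satisfies $\Var\psi(u)\leq8\nu^2\,\E\norm{\nabla\psi(u)}_2^2$.
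\end{lemma}
\begin{lemma}
\label{lem:est}
For every $a\in\cA$,
\[
\abs{\E[g_a]-\ell_a}\leq\frac{4\delta}{\nu},\qquad \E[g_a^2]\leq V\coloneqq\frac1p\Big(12G+\frac{2\sigma}{\nu}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Write $g_a=Z\beta_a$, so that $\E\abs{\beta_a}\leq2$ and $\E[\beta_a^2]\leq1/p$. Let $Z_0$ be $Z$ computed from exact values, and let $Z_1$ be $Z_0$ with $u$ replaced by $u-\nu a$. Given $U_{-a}\geq1$, the variable $U_{-a}$ is distributed as $U_{-a}+1$. Hence
\[
\E[Z_0^j\,\one\{U_{-a}\geq1\}]=p\,\E[Z_1^j],\qquad j=1,2 .
\]
The case $j=1$ gives $\E[Z_0\beta_a]=\E[Z_0-Z_1]=\ell_a$. The noise does not affect $\E[g_a]$, and the systematic errors change $Z$ by at most $2\delta/\nu$. This proves the first claim.

Applying lemma~\ref{lem:poincare} conditionally on $(\xi,v)$ and then \eqref{eq:moment} gives $\E[Z_0^2]\leq2\cdot8\cdot4G^2=64G^2$. Also $\E[(Z_1-Z_0)^2]\leq4G^2$ by \eqref{eq:moment}, so $\E[Z_1^2]\leq100G^2$. Since $\beta_a^2\leq1+p^{-2}\one\{U_{-a}\geq1\}$, the case $j=2$ yields
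\[
\E[Z_0^2\beta_a^2]\leq64G^2+100G^2/p\leq(11G)^2/p .
\]
The $L^2$ norm of $(Z-Z_0)\beta_a$ is at most $(2\delta+2\sigma)/(\nu\sqrt p)$. As $2\delta\leq G\nu$, the second claim follows from the triangle inequality.
\end{proof}

\subsection{Exponentiated Mirror Descent with Inexact Values}
\label{sec:alg}
Algorithm~\ref{alg:main} minimises one local model after another. The probability $p$ sets the density of the perturbation, and it decreases as the systematic error grows.

\begin{algorithm}
\caption{Exponentiated Mirror Descent with One-Sided Slopes}
\label{alg:main}
\begin{algorithmic}
\Require $x_1\in\cK$ and parameters $D,k,p,\nu,\eta,I,T$
\For{$j=1,\ldots,T$}
\State Take $x_j$ as the centre $x_0$, and compute $w^1$ from $w^0$ and $g^0=0$ by \eqref{eq:update}
\For{$t=1,\ldots,I$}
\State Draw $\xi$, and draw $v,u,u'$ as in \eqref{eq:perturb} with $w=w^t$
\State Form $g^t$ by \eqref{eq:est} and $w^{t+1}$ by \eqref{eq:update}
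\EndFor
\State $x_{j+1}=\frac1I\sum_{t=1}^Ix(w^t)$
\EndFor
\State \textbf{Return} $\hat x$ drawn uniformly from $x_1,\ldots,x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let assumptions~\ref{asp:f}--\ref{asp:oracle} hold. Suppose that $\epsilon\leq G/3$, $\epsilon^2\leq\rho\Delta$, $d\geq G^2/\epsilon^2$ and $r\coloneqq\delta\rho G^2/\epsilon^4\leq10^{-5}$. Set
\begin{gather*}
D=\frac\epsilon\rho,\qquad k=\Big\lceil\frac{1600G^2}{\epsilon^2}\Big\rceil,\qquad \frac1p=4+\frac{3\cdot10^7dr^2\epsilon^2}{G^2},\qquad \nu=\frac{\epsilon D}{20G\sqrt{k+4dp}},\\
\eta=\frac{\epsilon}{30V},\qquad I=\Big\lceil\frac{300V\ln(2d)}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{4\rho\Delta}{\epsilon^2}\Big\rceil .
\end{gather*}
Then algorithm~\ref{alg:main} satisfies $\E[\cS(\hat x)]\leq\epsilon$ and makes at most $CQ\ln d$ evaluations.
\end{theorem}
\begin{proof}
The parameters give $R=\epsilon D/(20G)$ and
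\[
\Big(\frac{80\delta}{\epsilon\nu}\Big)^2=1600^2\,\frac{r^2\epsilon^2}{G^2}(k+4dp)\leq1600^2\Big(1601\cdot10^{-10}+\frac{4}{3\cdot10^7}\Big)<1 .
\]
In particular, \eqref{eq:standing} holds.

Fix an outer iteration, condition on $x_j$, and choose $w^*$ such that $x(w^*)$ attains the minimum in $\Gamma(x_j)$. Clipping changes $g_a^t$ by at most $\eta(g_a^t)^2$. By lemma~\ref{lem:est}, each entry of the conditional mean of $[g^t]$ is therefore within $\eta V+4\delta/\nu$ of the slope at $w^t$. We combine this with $\norm{w^t-w^*}_1\leq2$, lemma~\ref{lem:smooth}, proposition~\ref{prop:md} and the convexity of $\varphi+h$ to obtain
\[
\frac{\E[(\varphi+h)(x_{j+1})]-(\varphi+h)(x(w^*))}{D}\leq\frac{\ln(2d)}{\eta I}+3\eta V+\frac{8\delta}{\nu}+\frac{2GR}{D}+\frac{4G}{\sqrt k}.
\]
Each of the five terms is at most $\epsilon/10$. Since $F\leq\varphi+h$, it follows that
\[
\E[F(x_{j+1})\mid x_j]\leq F(x_j)-\Gamma(x_j)+\epsilon D/2 .
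\]
Summing over $j$ gives $\E[\Gamma(\hat x)]\leq\Delta/T+\epsilon D/2\leq3\epsilon D/4$. Lemma~\ref{lem:measure} then yields $\E[\cS(\hat x)]\leq\epsilon$.

The algorithm makes $2TI$ evaluations. We have $k/p\leq Cd$, and thus $1/(\nu^2p)=(k/p+4d)/R^2\leq Cd\rho^2G^2/\epsilon^4$. Consequently
\[
\frac V{\epsilon^2}\leq\frac{288G^2}{p\epsilon^2}+\frac{8\sigma^2}{\nu^2p\epsilon^2}\leq C\Big(\frac{G^2}{\epsilon^2}+dr^2+\frac{d\rho^2G^2\sigma^2}{\epsilon^6}\Big).
\]
Multiplying by $T\ln(2d)$ gives the claim.
\end{proof}

\section{Lower Bounds}
\label{sec4}
We now show that every term of \eqref{eq:Q} is necessary. The hard instances have $h=0$, a deterministic $f$, a systematic error that is a fixed function of the query, and independent Gaussian noise. We build them in normalised units, with error levels $\delta_0\leq1$ and $\sigma_0$, and rescale in section~\ref{sec:minimax}. Auxiliary symbols in this section are independent of those in section~\ref{sec3}.

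\subsection{Two Convex Search Problems}
\label{sec:convex}
Fix integers $8\leq m<n$, with $n$ larger than a suitable absolute constant. Let $\B_1^n$ be the unit $\ell_1$ ball, let $\dist$ denote Euclidean distance, and put
\[
b(x)=\sqrt m\,\dist(x,\B_1^n),\qquad\Omega=\{x\in\R^n:b(x)\leq1\}.
\]
Every $x\in\Omega$ can be written as $y+z$ with $\norm y_1\leq1$ and $\norm z_2^2\leq1/m$. In particular $\norm x_2\leq2$. For $x\in\Omega$ and $0<\lambda\leq1/m$, we therefore have
\begin{equation}
\label{eq:count}
\#\{i:\abs{x_i}>\tfrac14\}\leq64,\qquad\#\{i:\abs{x_i}>\lambda\}\leq\frac2\lambda+\frac4{m\lambda^2}\leq\frac{6}{m\lambda^2}.
\end{equation}
To a pair of functions $\psi:\R^n\to\R$ and $\tilde\psi:\Omega\to\R$ we associate
\[
g=\max\{\psi,44b\},\qquad
\tilde g=\begin{cases}\max\{\tilde\psi,44b\}&\text{on }\Omega,\\44b&\text{outside }\Omega.\end{cases}
\]
The pair is \emph{admissible} if $\psi$ is convex and $22\sqrt m$-Lipschitz, $\min_{\B_1^n}\psi\leq0$, $\max_{\B_1^n}\psi\leq22$, and $\abs{\tilde\psi-\psi}\leq\delta_0$ on $\Omega$. In that case $\psi\leq22+22b$, so $g=44b$ outside $\Omega$ and
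\begin{equation}
\label{eq:adm}
\abs{\tilde g-g}\leq\delta_0,\qquad44b\leq\tilde g\leq44b+23,\qquad\min_{\B_1^n}g=0,\qquad\max_{\B_1^n}g\leq22 .
\end{equation}

Consider a player who adaptively submits $(x,a)\in\R^n\times\R$ and observes $\max\{\tilde g(x),a\}$ plus independent $\mathcal N(0,\sigma_0^2)$ noise. A query \emph{succeeds} if $\tilde g(x)<1$, which requires $x\in\Omega$. We call a random pair \emph{$N_0$-hard} if it is admissible with probability at least $1-2/n^2$, and every player has probability at most $\frac18$ of a success among the first $N_0$ queries.

In the first family, the systematic error erases all small coordinates of a query, and a random convex function masks the remaining ones.
\begin{lemma}
\label{lem:sys}
If $\delta_0\leq1/m$, there is an $N_0$-hard pair with $N_0=\lceil c(m+nm^2\delta_0^2)/\ln n\rceil$.
\end{lemma}
\begin{proof}
Let $\lambda=\delta_0/4$, and let $\bar x_i=\sgn(x_i)(\abs{x_i}-\lambda)_+$ denote soft thresholding. Put $M=\min\{n,\lfloor6/(m\lambda^2)\rfloor\}$, with $M=n$ if $\lambda=0$. Then $M\geq m$. Set $\omega=\sqrt{m/M}\leq1$ and $s=\omega/\sqrt{6\ln n}$. Draw $J$ uniformly from $\{1,\ldots,n\}$ and, independently, $v\sim\mathcal N(0,s^2I_n)$. Define
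\[
\begin{split}
\psi(x)&=2-4x_J+\max_{\abs S\leq M}\sum_{i\in S}(\omega\abs{\bar x_i}+v_i\bar x_i),\\
\tilde\psi(x)&=2+\omega\norm{\bar x}_1+\inner{\theta}{\bar x},\qquad\theta=v-4e_J .
\end{split}
\]
With probability at least $1-2/n^2$, we have $\norm v_\infty\leq\omega$. On this event the $i$-th summand, which equals $(\omega+v_i)(x_i-\lambda)_++(\omega-v_i)(-x_i-\lambda)_+$, is convex, nonnegative and $2\omega$-Lipschitz. Hence $\psi$ is convex and $(4+2\sqrt m)$-Lipschitz, $\psi\leq8$ on $\B_1^n$, and $\psi(e_J)\leq0$. On $\Omega$ at most $M$ summands are nonzero by \eqref{eq:count}, so $\abs{\tilde\psi-\psi}=4\abs{x_J-\bar x_J}\leq\delta_0$. The pair is thus admissible. Moreover $\tilde\psi\geq2-4\bar x_J$, so a successful query has $x_J>\frac14$.

Fix the randomness of the player and the noise. Each answer is determined by one linear measurement of $\theta$, and we include these measurements in the transcript. Let $P_j$ be its law for the first $N_0-1$ queries given $J=j$, and let $P_0$ be its law when $\theta=v$. Replace the $t$-th measurement vector by its normalised component $a_t$ orthogonal to the earlier ones, with $a_t=0$ if that component vanishes. This gives an equivalent transcript. If $a_t\neq0$, the conditional law of $\inner\theta{a_t}$ is $\mathcal N(-4a_{t,j},s^2)$ under $P_j$ and $\mathcal N(0,s^2)$ under $P_0$. By the chain rule,
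\[
\frac1n\sum_{j=1}^n\KL{P_0}{P_j}=\frac{8}{ns^2}\sum_{t<N_0}\E_0\norm{a_t}_2^2\leq\frac{8(N_0-1)}{ns^2}.
\]
Let $E_j$ be the event that one of the first $N_0$ queries lies in $\Omega$ and has $x_j>\frac14$. By \eqref{eq:count}, $\sum_jP_0(E_j)\leq64N_0$. Pinsker's and Jensen's inequalities now bound the probability of a success by
\[
\frac2{n^2}+\frac{64N_0}{n}+2\sqrt{\frac{N_0-1}{ns^2}} .
\]
Finally, $n\geq ns^2\geq\max\{m,nm^2\delta_0^2/96\}/(6\ln n)$. The bound is therefore at most $\frac18$ for small $c$ and large $n$.
\end{proof}

In the second family, a large signal appears only when several hidden coordinates are moved together. Let $\lambda=1/m$ and $1\leq q\leq m/8$. For a set $A$ of $2q$ coordinates, define
\begin{equation}
\label{eq:psiA}
\begin{split}
\psi_A(x)&=4+8\max\Big\{\sum_{i\in S}(x_i-\lambda):\abs S\leq7m,\ \abs{S\cap A}\geq q\Big\},\\
\psi_0(x)&=4-8q\lambda+8\sum_{i=1}^n(x_i-\lambda)_+\;\geq3 .
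\end{split}
\end{equation}
The function $\psi_A$ is convex and $8\sqrt{7m}$-Lipschitz. It is at most $12$ on $\B_1^n$ and at most $0$ at $-\frac1{2q}\sum_{i\in A}e_i$. Thus $(\psi_A,\psi_A)$ is admissible. For $x\in\Omega$, let $A_x$ index the $q$ largest of the entries $x_i$, $i\in A$. An optimal $S$ consists of $A_x$ and the at most $6m$ indices with $x_i>\lambda$. Hence
\begin{equation}
\label{eq:diff}
\psi_A(x)-\psi_0(x)=8\sum_{i\in A_x}\min\{x_i,\lambda\},\qquad x\in\Omega .
\end{equation}
\begin{lemma}
\label{lem:noise}
If $0<m\sigma_0^2\leq n$, there is an $N_0$-hard pair with $N_0=\lceil cmn\sigma_0^2\rceil$.
\end{lemma}
\begin{proof}
Take $q=1$, a uniformly random set $A=\{i,j\}$ and $\psi=\tilde\psi=\psi_A$. Fix $x=y+z\in\Omega$, decomposed as above. By considering the sign of $\max\{y_i,y_j\}$, we see that
\[
\big(\min\{\max\{y_i,y_j\},\lambda\}\big)^2\leq\lambda(\abs{y_i}+\abs{y_j})+\abs{y_i}\abs{y_j}.
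\]
The mean of the right-hand side over $A$ is at most $\frac{2}{mn}+\frac1{n(n-1)}\leq\frac3{mn}$. Replacing $y$ by $x$ changes the minimum by at most $(z_i^2+z_j^2)^{1/2}$, whose square has mean at most $\frac2{mn}$. By \eqref{eq:diff},
\[
\E_A[(\psi_A(x)-\psi_0(x))^2]\leq\frac{640}{mn}.
\]
Fix the randomness of the player. Let $P_A$ be the law of the first $N_0-1$ answers, and let $P_0$ be their law when $\tilde\psi=\psi_0$. The means of an answer agree outside $\Omega$ and differ by at most $\abs{\psi_A-\psi_0}$ on $\Omega$. Thus $\E_A[\KL{P_0}{P_A}]\leq320(N_0-1)/(mn\sigma_0^2)$.

By \eqref{eq:diff} and $\psi_0\geq3$, a successful query has $x_i,x_j<-\frac14$. For fixed $x\in\Omega$, this has probability at most $(64/n)^2$ over $A$. As in the previous proof, a success has probability at most
\[
N_0\Big(\frac{64}{n}\Big)^2+\sqrt{\frac{160(N_0-1)}{mn\sigma_0^2}} .
\]
Since $N_0\leq1+cn^2$, this is at most $\frac18$ for small $c$ and large $n$.
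\end{proof}

\subsection{From Convex Search to Nonconvex Stationarity}
\label{sec:chain}
We next combine $T$ independent search problems. Placing them in disjoint blocks would divide their dimension by $T$, which would cancel the gain in both terms that depend on $d$. We therefore let all of them act on the same coordinates. Further coordinates record the progress and select the problem that is currently active.

\begin{proposition}
\label{prop:chain}
There is an absolute constant $C_0\geq1$ with the following property. Let $4\leq T\leq m$, $d\geq Cm^2$ and $n=\lfloor d/2\rfloor$. Suppose that an $N_0$-hard pair exists with $1\leq N_0\leq d^2$. Then there is a compact convex set $\cK\subset\R^d$ such that, for every algorithm with at most $TN_0/4$ evaluations, some function $\Phi$ and some oracle with levels $(\delta_0,\sigma_0)$ satisfy the following.
\begin{enumerate}[label=\alph*)]
\item $\Phi$ is $C_0$-weakly convex and $C_0\sqrt m$-Lipschitz on $\R^d$, and $\max_\cK\Phi-\min_\cK\Phi\leq C_0T$.
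\item With probability at least $\frac12$, the output has $\cS\geq\frac1{150}$, where $F=\Phi$ and $\rho=C_0$ in \eqref{eq:S}.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Construction.} Let $n'=\lfloor d/(2T)\rfloor$. We use variables $x\in\R^n$ and $z=(z_1,\ldots,z_T)\in(\R^{n'})^T$. Any remaining coordinates are ignored by $\Phi$ and are zero on $\cK$. Set
\[
\cK=\B_1^n\times\mathcal Z,\qquad\mathcal Z=(\tfrac12\B_1^{n'})^T,\qquad\beta(z)=\dist(z,\mathcal Z).
\]
A \emph{key} is a vector in $\R^{n'}$ with six entries equal to $\frac1{12}$ and all others zero. Keys lie in $\frac12\B_1^{n'}$, and distinct keys are more than $0.1$ apart. Draw independent uniform keys $\kappa_1,\ldots,\kappa_T$ and independent copies $(g_j,\tilde g_j)$, $j\leq T$, from the hard pair. Write $r_j=\norm{z_j-\kappa_j}_2$, and note that
\begin{equation}
\label{eq:r}
r_j\leq\beta(z)+1 .
\end{equation}
Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put $\mu(r)=\chi(20r)$ and $\phi(r)=\chi(100r-2)$. Thus $\mu$ rises on $[0,0.05]$ and $\phi$ rises on $[0.02,0.03]$. Define
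\begin{equation}
\label{eq:Phi}
\begin{split}
\Phi(x,z)&=230\sum_{l=1}^T\mu(r_l)+\max_{1\leq j\leq T}\big\{\max\{g_j(x)+\beta(z),r_j\}+23\Lambda_j\big\},\\
\Lambda_j&=\phi(r_j)-\sum_{l<j}\phi(r_l).
\end{split}
\end{equation}
We call the $j$-th expression in the outer maximum the $j$-th branch. The oracle returns $\tilde\Phi$ plus Gaussian noise, where $\tilde\Phi$ has $\tilde g_j$ in place of $g_j$. With probability at least $1-2T/n^2\geq\frac78$, all pairs are admissible, and then $\abs{\tilde\Phi-\Phi}\leq\delta_0$. The next three steps assume admissibility.

\emph{Regularity.} The derivatives of $\mu$ and $\phi$ are bounded and Lipschitz, and they vanish at $0$. Hence $\mu(r_l)$ and $\phi(r_l)$ have bounded, Lipschitz gradients as functions of $z_l$. So $\Phi$ is a maximum of functions, each the sum of a convex $C\sqrt m$-Lipschitz function and a function that is separable over the blocks of $z$. The latter has a $C$-Lipschitz gradient of norm at most $C\sqrt T\leq C\sqrt m$. Maxima preserve weak convexity and Lipschitz constants. On $\cK$ we have $0\leq\Phi\leq230T+45$. This proves a).

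\emph{No point of $\cK$ with $r_T\geq0.05$ is nearly stationary.} We show that, for $0<t\leq\frac14$, some feasible move of $\ell_1$ length at most $3t$ decreases $\Phi$ by at least $0.04t$.

Suppose first that $r_l\in[0.02,0.04]$ for some $l$, and replace $z_l$ by $z_l+t(\kappa_l-z_l)$. Then $r_l$ falls by at least $0.02t$ and stays in $[0.01,0.04]$. On this interval $\mu'\geq19$ and $0\leq\phi'\leq150$. Hence $\Phi$ falls by at least $(230\cdot19-23\cdot150)\cdot0.02t\geq t$.

Otherwise, every $r_l$ is below $0.02$ or above $0.04$. Let $j$ be the first index with $r_j>0.04$. Move $z_j$ a fraction $t$ of the way to $\kappa_j$, and move $x$ a fraction $t$ of the way to a zero of $g_j$ in $\B_1^n$. During the move $r_j>0.03$, so $\Lambda_j=1$ and $\Lambda_l\leq0$ for $l\neq j$. By \eqref{eq:adm}, the $j$-th branch is maximal throughout. The convex function $\max\{g_j,r_j\}$ starts above $0.04$ and vanishes at the target, so it falls by at least $0.04t$. The term $\mu(r_j)$ does not increase.

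In both cases, $\cS^2\geq C_0\max_{0<t\leq1/4}(0.04t-9C_0t^2)=150^{-2}$.

\emph{Later stages are invisible.} Obtain $\tilde\Phi_j$ from $\tilde\Phi$ by deleting the branches after the $j$-th and replacing $\mu(r_l)$ and $\phi(r_l)$ by $1$ for all $l\geq j$. We claim that
\begin{equation}
\label{eq:hide}
\tilde\Phi(x,z)=\tilde\Phi_j(x,z)\quad\text{if } r_l\geq0.05\text{ for all }l\geq j .
\end{equation}
The replaced terms do equal $1$ at such a point. For $l>j$ we have $\Lambda_l\leq\Lambda_j-1$, while \eqref{eq:adm} and \eqref{eq:r} give $\max\{\tilde g_l+\beta,r_l\}\leq\tilde g_j+\beta+23$. So no deleted branch exceeds the $j$-th, which proves \eqref{eq:hide}.

\emph{Counting queries.} Treat the output as a last query, so that there are at most $TN_0/2$ queries. Run the algorithm against a simulated oracle, which is defined for all draws and keeps a counter $j$, initially $1$. It answers with $\tilde\Phi_j$ plus the same noise. After answering a query with $\tilde g_j(x)<1$, it increases the counter by one. It stops if the counter reaches $T+1$.

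Suppose the counter is $j$ and $\tilde g_j(x)\geq1$. By \eqref{eq:r}, the term $r_j$ can be dropped. Then $\tilde\Phi_j=a'+\max\{\tilde g_j(x),a\}$, where $a$ and $a'$ depend only on the query and on the pairs and keys of stages before $j$. This has two consequences.

First, no answer depends on $\kappa_l$ until the query that raises the counter to $l+1$ has been chosen. A query is within $0.05$ of at most one key in each block. So the probability that some query has $r_l<0.05$, for an index $l$ at least as large as the current counter, is at most
\[
\frac{T^2N_0}{2}\binom{n'}{6}^{-1}\leq T^2d^2\Big(\frac{24T}{d}\Big)^6=\frac{24^6T^8}{d^4}\leq\frac18 .
\]
Here we used $d\geq CT^2$.

Second, condition on all that precedes stage $j$, including the earlier pairs and keys. Up to its first success in that stage, the algorithm is a player against the independent $j$-th pair. The stage is therefore completed within $N_0$ queries with probability at most $\frac18$. If the counter reaches $T+1$, at least $T/2$ stages were completed this quickly. By Markov's inequality, this has probability at most $\frac14$.

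With probability at least $1-\frac18-\frac18-\frac14=\frac12$, all pairs are admissible and neither of these two events occurs. By \eqref{eq:hide}, the real and simulated runs then coincide, and the output has $r_T\geq0.05$. Averaging over the draws yields an admissible instance that satisfies b).
\end{proof}

\subsection{The Minimax Complexity}
\label{sec:minimax}
\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ such that $N^*\geq cQ/\ln d$ whenever
\[
C\epsilon^2\leq\rho\Delta\leq G^2,\qquad\delta\leq\frac{\epsilon^4}{\rho G^2},\qquad d\geq C\max\Big\{\frac{G^4}{\epsilon^4},\frac{\rho^2G^2\sigma^2}{\epsilon^6}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $C_1=450C_0$, $D=C_1\epsilon/\rho$ and $\alpha=450\epsilon D\geq\epsilon^2/\rho$, and let
\begin{equation}
\label{eq:scale}
m=\Big\lfloor\frac{G^2}{C_1^2\epsilon^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{\rho\Delta}{C_1^2\epsilon^2}\Big\rfloor,\qquad\delta_0=\frac\delta\alpha,\qquad\sigma_0=\frac\sigma\alpha .
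\end{equation}
For large $C$, the hypotheses give $8\leq T\leq m$, $\delta_0\leq1/m$, $m\sigma_0^2\leq n=\lfloor d/2\rfloor$ and the bound on $d$ required in proposition~\ref{prop:chain}. The better of lemmas~\ref{lem:sys} and~\ref{lem:noise} provides an $N_0$-hard pair with
\[
d^2\geq N_0\geq\frac{c}{\ln d}\,(m+dm\sigma_0^2+dm^2\delta_0^2).
\]
Take $\Phi$ from proposition~\ref{prop:chain} and consider $f=\alpha\Phi(\cdot/D)$ on $D\cK$, with $x_1=0$. Its weak convexity constant is $\alpha C_0/D^2=\rho$. Its Lipschitz constant is at most $C_1\epsilon\sqrt m\leq G$, and its initial gap is at most $\alpha C_0T\leq\Delta$. The error levels become $\delta$ and $\sigma$, and $\cS$ is multiplied by $\alpha/D=450\epsilon$.

Every algorithm with at most $TN_0/4$ evaluations therefore has an instance on which $\cS(\hat x)\geq3\epsilon$ with probability at least $\frac12$. On that instance $\E[\cS(\hat x)]>\epsilon$. Substituting \eqref{eq:scale} gives $TN_0/4\geq cQ/\ln d$.
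\end{proof}

The family \eqref{eq:psiA} also explains why both theorems restrict $\delta$. The proof of the next statement is in the appendix.
\begin{proposition}
\label{prop:large}
If $\rho\Delta\geq C\epsilon^2$, $d\geq CG^4/\epsilon^4$ and $C\epsilon^4/(\rho G^2)\leq\delta\leq\epsilon^2/\rho$, then $N^*\geq d^{\,c\delta\rho G^2/\epsilon^4}$.
\end{proposition}

\section{Conclusion}
\label{sec5}
We have determined, up to logarithmic factors, the number of inexact function values needed to find a stationary point of a weakly convex composite objective in high dimension. The logarithmic dependence on $d$ found in \cite{shao} extends to nonsmooth problems, provided that the errors are of order $d^{-1/2}$. For larger errors the cost is proportional to $d$ times their square, and a single two-point method is optimal throughout the range of theorem~\ref{thm:upper} covered by the lower bound.

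Several questions remain open. Our bounds differ by a factor $\ln^2d$, and the lower bound assumes $\rho\Delta\leq G^2$ and a polynomially large dimension. The hard instances are nonsmooth, so they do not determine the complexity of the smooth subclass, where faster rates are possible \cite{shao2}. The algorithm needs the problem parameters, its constants are not optimised, and we have not tested it numerically. A version that adapts to unknown $\rho$, $\delta$ and $\sigma$ would be useful in practice.

\begin{thebibliography}{99}
\bibitem{akhavan} Akhavan, A., Chzhen, E., Pontil, M., Tsybakov, A.B.: A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910 (2022)
\bibitem{arias} Arias-Castro, E., Cand\`es, E.J., Davenport, M.A.: On the fundamental limits of adaptive sensing. IEEE Transactions on Information Theory \textbf{59}(1) (2013)
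\bibitem{arjevani} Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Mathematical Programming \textbf{199} (2023)
\bibitem{bala} Balasubramanian, K., Ghadimi, S.: Zeroth-order nonconvex stochastic optimization: Handling constraints, high dimensionality, and saddle points. Foundations of Computational Mathematics \textbf{22} (2022)
\bibitem{belloni} Belloni, A., Liang, T., Narayanan, H., Rakhlin, A.: Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In: COLT (2015)
\bibitem{bobkov} Bobkov, S.G., G\"otze, F.: Discrete isoperimetric and Poincar\'e-type inequalities. Probability Theory and Related Fields \textbf{114} (1999)
\bibitem{carmon} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming \textbf{184} (2020)
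\bibitem{davis} Davis, D., Grimmer, B.: Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. SIAM Journal on Optimization \textbf{29}(3) (2019)
\bibitem{dorn} Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026)
\bibitem{comid} Duchi, J.C., Shalev-Shwartz, S., Singer, Y., Tewari, A.: Composite objective mirror descent. In: COLT (2010)
\bibitem{flaxman} Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: Gradient descent without a gradient. In: SODA (2005)
\bibitem{kivinen} Kivinen, J., Warmuth, M.K.: Exponentiated gradient versus gradient descent for linear predictors. Information and Computation \textbf{132}(1) (1997)
\bibitem{kornilov} Kornilov, N., Gasnikov, A., Dvurechensky, P., Dvinskikh, D.: Gradient-free methods for non-smooth convex stochastic optimization with heavy-tailed noise on convex compact. arXiv:2304.02442 (2023)
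\bibitem{lipan} Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026)
\bibitem{loginov} Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A.: Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026)
\bibitem{ohta} Ohta, M., Berger, N., Sokolov, A., Riezler, S.: Sparse perturbations for improved convergence in stochastic zeroth-order optimization. In: Machine Learning, Optimization, and Data Science (2020)
\bibitem{pasechnyuk} Pasechnyuk-Vilensky, D., Pavlov, I., Tak\'a\v{c}, M., Gasnikov, A.: Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371
\bibitem{pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique (1980--1981)
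\bibitem{qiu} Qiu, R., Tong, H.: Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization. In: ICML (2024)
\bibitem{risteski} Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. In: NIPS (2016)
\bibitem{shamir} Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. Journal of Machine Learning Research \textbf{18} (2017)
\bibitem{shao} Shao, W., Albayrak, S.: Adaptive zeroth-order optimisation of nonconvex composite objectives. arXiv:2208.04579 (2022)
\bibitem{shao2} Shao, W., Sivrikaya, F., Albayrak, S.: Adaptive stochastic optimisation of nonconvex composite objectives. arXiv:2211.11710 (2022)
\bibitem{singer} Singer, Y., Vondr\'ak, J.: Information-theoretic lower bounds for convex optimization with erroneous oracles. In: NIPS (2015)
\bibitem{wang} Wang, Y., Du, S., Balakrishnan, S., Singh, A.: Stochastic zeroth-order optimization in high dimensions. In: AISTATS (2018)
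\bibitem{xia} Xia, Y., Yuan, X.T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)
\bibitem{zhang} Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275 (2026)
\end{thebibliography}

\appendix
\section{Missing Proofs}
\subsection{Proof of Lemma~\ref{lem:measure}}
\begin{proof}
a) Take $x$ as the centre of $\varphi$. Let $y\in\cK$ and $s=\norm{y-x}_1$. Convexity of $\varphi+h$ on the segment from $x$ to $y$ gives $F(x)-(\varphi+h)(y)\leq\Gamma(x)\max\{1,s/D\}$. Since $(\varphi+h)(y)\leq F(y)+\rho s^2/2$, we obtain
\[
F(x)-F(y)-\rho s^2\leq\Gamma(x)\max\Big\{1,\frac sD\Big\}-\frac{\rho s^2}2\leq\max\Big\{\Gamma(x),\frac{\Gamma(x)^2}{2\rho D^2}\Big\}.
\]
Hence $\cS(x)\leq\max\{\sqrt{\rho\Gamma(x)},\Gamma(x)/D\}\leq\Gamma(x)/D+\rho D/4$.

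b) Let $s=\norm{x^+-x}_1$. The optimality condition for $x^+$ and strong convexity give
\[
\inner{\nabla f(x)}{x^+-x}+h(x^+)-h(x)\leq-2\rho s^2 .
\]
By smoothness, $F(x)-F(x^+)\geq\frac32\rho s^2$. Choosing $y=x^+$ in \eqref{eq:S} yields $\cS(x)^2\geq\rho^2s^2/2$, which is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:md}}
\begin{proof}
Let $\Psi$ be the objective in \eqref{eq:update}, and suppose that $\KL{w^*}{w^t}$ is finite. For $w_\theta=(1-\theta)w^{t+1}+\theta w^*$ with $0<\theta<1$, a direct computation gives
\[
\begin{split}
&(1-\theta)\KL{w^{t+1}}{w^t}+\theta\KL{w^*}{w^t}\\
&\qquad=\KL{w_\theta}{w^t}+(1-\theta)\KL{w^{t+1}}{w_\theta}+\theta\KL{w^*}{w_\theta}.
\end{split}
\]
Since $H$ is convex and $\Psi(w^{t+1})\leq\Psi(w_\theta)$, it follows that $\Psi(w^{t+1})+\KL{w^*}{w_\theta}\leq\Psi(w^*)$. Letting $\theta\to0$ and using lower semicontinuity, we get
\begin{equation}
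\label{eq:three}
\Psi(w^{t+1})+\KL{w^*}{w^{t+1}}\leq\Psi(w^*).
\end{equation}
By induction, all divergences $\KL{w^*}{w^t}$ are finite.

Write $E_t=\eta^2\sum_aw_a^t(g_a^t)^2$. The Gibbs variational principle and the bound $e^{-z}\leq1-z+z^2$ for $\abs z\leq1$ show that every $w\in\cW$ satisfies
\begin{equation}
\label{eq:gibbs}
\eta\inner{[g^t]}{w^t-w}-\KL{w}{w^t}\leq\eta\inner{[g^t]}{w^t}+\ln\sum_aw_a^te^{-\eta[g^t]_a}\leq E_t .
\end{equation}
Adding \eqref{eq:three} and \eqref{eq:gibbs} with $w=w^{t+1}$ gives
\[
\begin{split}
&\eta\inner{[g^t]}{w^t-w^*}+\eta\big(H(w^{t+1})-H(w^*)\big)\\
&\qquad\leq\KL{w^*}{w^t}-\KL{w^*}{w^{t+1}}+E_t .
\end{split}
\]
Sum this over $t=0,\ldots,I-1$, and add \eqref{eq:gibbs} with $t=I$ and $w=w^*$. The claim follows from $g^0=0$ and $\KL{w^*}{w^0}\leq\ln(2d)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poincare}}
\begin{proof}
Let $\gamma:\R\to\R$ be convex with subgradients $\gamma'$, and let $U$ be geometric with parameter $p\leq\frac14$. From $\gamma'(j-1)\leq\gamma(j)-\gamma(j-1)\leq\gamma'(j)$ we obtain
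\[
\abs{\gamma(U)-\gamma(0)}\leq\sum_{l\geq0}\abs{\gamma'(U-l)}\,\one\{U\geq l\}.
\]
The $l$-th summand has second moment $p^l\,\E[\gamma'(U)^2]$. By Minkowski's inequality,
\[
\Var\gamma(U)\leq(1-\sqrt p)^{-2}\,\E[\gamma'(U)^2]\leq4\,\E[\gamma'(U)^2].
\]
As a function of one variable $U_a$, the quantity $\psi(u)$ is convex with subgradient $\nu\inner{\nabla\psi(u)}{a}$. The Efron--Stein inequality therefore gives
\[
\Var\psi(u)\leq4\nu^2\sum_{a\in\cA}\E[\inner{\nabla\psi(u)}{a}^2]=8\nu^2\,\E\norm{\nabla\psi(u)}_2^2,
\]
as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}
\begin{proof}
Use the scaling from the proof of theorem~\ref{thm:lower}, with $n=d$ and no random noise. Then $\delta_0\leq1$. For large $C$, the integer $q=\lfloor m\delta_0/8\rfloor$ satisfies $1\leq q\leq m/8$ and $q\geq c\delta\rho G^2/\epsilon^4$.

Draw a uniform set $A$ of $2q$ coordinates and take $\psi=\psi_A$. Let $\tilde\psi=\psi_0$ wherever $\abs{\psi_A-\psi_0}\leq\delta_0$, and let $\tilde\psi=\psi_A$ elsewhere. The objective is $g$ on $\B_1^d$, with oracle $\tilde g$. After enlarging $C_0$ to at least $44$, the rescaled instance satisfies assumptions~\ref{asp:f}--\ref{asp:oracle}.

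Call $x\in\Omega$ \emph{revealing} if $\abs{\psi_A(x)-\psi_0(x)}>\delta_0$. By \eqref{eq:diff}, this requires more than $q$ indices $i\in A$ with $x_i<-\lambda$. By \eqref{eq:count}, a fixed point is revealing with probability at most
\[
\binom{2q}{q}\Big(\frac{6m}{d}\Big)^q\leq\Big(\frac{24m}{d}\Big)^q\leq\frac14d^{-q/2}.
\]
Run an algorithm with at most $d^{q/2}$ evaluations against the oracle built from $\psi_0$, which does not depend on $A$. With probability at least $\frac12$, neither its queries nor its output are revealing. The run then agrees with the run on $\tilde g$, and $g(\hat x)\geq\psi_0(\hat x)-\delta_0\geq2$.

Moving a fraction $t$ of the way from $\hat x$ to a zero of $g$ gains at least $2t$ and has $\ell_1$ length at most $2t$. Hence $\cS(\hat x)^2\geq C_0\max_{0\leq t\leq1}(2t-4C_0t^2)=\frac14$ in normalised units. After rescaling, $\E[\cS(\hat x)]>\epsilon$ for some choice of $A$.
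\end{proof}

\end{document}
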